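# Finite-dimensional Dirichlet priors are the truncations of a single sum

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Comparison of experiments; coupling; Dirichlet process; finite-dimensional Dirichlet prior; Poisson process; series representation; stable law; truncation.

*MSC 2020:* Primary 60G57; secondary 60E15, 62G99.

*Abstract:* The Dirichlet process is usually approximated either by truncating an infinite sum or by a finite sum with symmetric Dirichlet weights. The author shows that the second method is a case of the first. For every mass parameter $\alpha$, the terms of Ferguson's sum can be put in a random order such that, for all $N$ at once, the normalized $N$th partial sum has exactly the law of the prior with Dirichlet$(\alpha/N,\ldots,\alpha/N)$ weights. Three further results assume a nonatomic base measure. No series with positive terms of the usual shot-noise form has this property. The resulting coupling is optimal in expected total variation, up to an absolute constant. The analogous representation for normalized stable priors exists if and only if the index is at most $1/2$.

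## 1. INTRODUCTION

The Dirichlet process DP$(\alpha H)$ of Ferguson (1973) is a random probability measure determined by a number $\alpha>0$ and a probability distribution $H$ on a Polish space. It is an infinite sum of weighted point masses, and much of its practical use depends on replacing that sum by a finite one. Ishwaran & Zarepour (2002) studied the two main ways of doing so. One is to truncate an exact representation, such as the stick-breaking sum of Sethuraman (1994); see also Ishwaran & James (2001). The other, whose limiting form was studied by Kingman (1975), is to give finitely many atoms symmetric Dirichlet weights.

The two methods have since been developed separately. See Campbell, Huggins, How & Broderick (2019) for truncations, and Lijoi, Prünster & Rigon (2024) for symmetric weights. In comparing them, Nguyen, Huggins, Masoero, Mackey & Broderick (2020) describe a trade-off. Truncations are nested, so they can be refined by adding terms, but their weights are dependent. Approximations built from independent and identically distributed (iid) weights are simpler, but are constructed afresh whenever the number of atoms changes. Our purpose is to show that, for the Dirichlet process, one sum can have both properties.

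### 1.1. Two kinds of finite sum.

Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit rate Poisson process. Throughout, $Z_1,Z_2,\ldots$ are iid with law $H$ and are independent of all weights. Ferguson's representation of DP$(\alpha H)$ is

$$
\sum_{k=1}^\infty L^{-1}(\Gamma_k)\,\delta_{Z_k}\Big/\sum_{k=1}^\infty L^{-1}(\Gamma_k),
\qquad L(x)=\alpha\int_x^\infty u^{-1}e^{-u}\,du. \tag{1}
$$

Given positive random variables $J_1,J_2,\ldots$ with finite sum $T$, put $T_N=J_1+\cdots+J_N$ and

$$
\mathcal P=\frac1T\sum_{k=1}^\infty J_k\,\delta_{Z_k},
\qquad
\mathcal P_N=\frac1{T_N}\sum_{k=1}^N J_k\,\delta_{Z_k}. \tag{2}
$$

We call $\mathcal P_N$ the $N$th *truncation* of $\mathcal P$.

Write Gamma$(\kappa,\beta)$ for the gamma law with shape $\kappa$ and rate $\beta$. The *finite-dimensional Dirichlet prior* is

$$
\mathcal D_N=\sum_{k=1}^N G_k\,\delta_{Z_k}\Big/\sum_{k=1}^N G_k,
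\qquad G_k\ \text{iid Gamma}(\alpha/N,1). \tag{3}
$$

Ishwaran & Zarepour (2002, Theorem 1) showed that the terms of (1) can be generated in many different orders. Their Theorem 2 shows that $\mathcal D_N$ converges in distribution to the same process. Placed side by side, these results suggest a question:

*Is there an order for the terms of (1) whose truncations have the laws of $\mathcal D_1,\mathcal D_2,\ldots$?*

There is reason to doubt it. In passing from $\mathcal D_N$ to $\mathcal D_{N+1}$, the shape parameter of every weight changes. In passing from $\mathcal P_N$ to $\mathcal P_{N+1}$, all ratios of existing weights stay fixed.

The closest earlier constructions give less than this. Zarepour & Al Labadi (2012) obtained finite sums converging almost surely to (1) by means of gamma quantiles, but every term is recomputed when $N$ changes. Lee, Miscouridou & Caron (2023) constructed series whose first $N$ terms, in random order, are iid *conditionally on* $\Gamma_{N+1}$. They reach unconditionally iid weights through the approximation $\Gamma_{N+1}\approx N$. Mena, Merkatas, Nicoleris & Rodríguez (2026) give finite representations which become exact after averaging over a random truncation level.

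### 1.2. Outline and contributions.

Section 2 answers the question affirmatively for every $\alpha$ and $H$ (Theorem 1). It also shows that, for nonatomic $H$, the required sum lies outside the class of shot-noise series with positive terms (Theorem 2).

Section 3 contains the main step. We determine exactly which changes of scale allow a Gamma$(\alpha/M,1)$ sample of size $M$ to contain a gamma sample of size $N$ and shape $\alpha/N$ (Theorem 3).

The last two theorems again take $H$ nonatomic. In Section 4 we show that the truncations come within a factor of 11 of the best expected total variation error under any coupling (Theorem 4). In Section 5 we ask the same question for normalized stable priors, where the answer is yes precisely when the index is at most $1/2$ (Theorem 5). Proofs are given in the Appendix.

## 2. A REARRANGEMENT OF FERGUSON'S SUM

Let $\gamma$ be Euler's constant, and define

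$$
b(\kappa)=\Gamma(1+\kappa)^{1/\kappa},\qquad \beta_N=e^{\gamma}\,b(\alpha/N). \tag{4}
$$

The function $b$ is increasing (see (7) below) and $b(0+)=e^{-\gamma}$. Hence $\beta_N$ decreases to one.

**THEOREM 1.** *For every $\alpha>0$, one can construct unit rate Poisson arrival times $\Gamma_k$, together with a random permutation $\tau$ of the positive integers, such that $J_k=L^{-1}(\Gamma_{\tau(k)})$ has the following properties.*

*(i) For every $N$, the variables $J_1,\ldots,J_N$, listed in uniformly random order, are iid* Gamma$(\alpha/N,\beta_N)$.

*(ii) For every $H$, the measure $\mathcal P$ in (2) is a* DP$(\alpha H)$ *process, and $\mathcal P_N\stackrel{\mathcal D}{=}\mathcal D_N$ for every $N$.*

When $H$ is nonatomic, $\mathcal P_N$ is simply $\mathcal P$ conditioned on the set $\{Z_1,\ldots,Z_N\}$. Thus a Dirichlet process contains all of its finite-dimensional Dirichlet approximations, as conditional distributions on an increasing sequence of sets of its own atoms.

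This has a direct interpretation under sampling. Draw an infinite sample from $\mathcal P$ and keep the observations that fall in $\{Z_1,\ldots,Z_N\}$. What remains is an exact sample from the prior (3). The Pólya urn sequences for all $N$ are therefore subsequences of one Dirichlet process sample. Each is obtained from the next by erasing every occurrence of a single value.

### 2.1. Relationship to shot-noise series.

Most known representations have terms of the shot-noise form

$$
J_k=h(\Gamma_k,W_k), \tag{5}
$$

where the $W_k$ are iid random elements independent of the arrival times; see Rosiński (2001). Examples are (1), the sum of Bondesson (1982), the sums with terms $L^{-1}(W_k\Gamma_k)$ of Ishwaran & Zarepour (2002), and those of Lee, Miscouridou & Caron (2023). None of them has the property in Theorem 1.

**THEOREM 2.** *Let $H$ be nonatomic, and let $J_k$ be given by (5) with $h$ measurable and strictly positive. Then there is no $\alpha>0$ for which both $\mathcal P_2\stackrel{\mathcal D}{=}\mathcal D_2$ and $\mathcal P_4\stackrel{\mathcal D}{=}\mathcal D_4$.*

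*Remark.* Stick-breaking sums are often truncated by giving all the remaining mass to the last atom. Theorem 1(ii) cannot hold for all $\alpha$ under that convention.

To see this, take $H$ nonatomic. The weights $(q,1-q)$ at level two would arise by adding two of the weights $(p_1,p_2,p_3)$ at level three. With both vectors in random order, this gives

$$
\Pr(|q-1/2|<\varepsilon)\le 3\Pr(|p_1-1/2|<\varepsilon).
$$

For $\alpha=24$, we have $q\sim\text{Beta}(12,12)$ and $p_1\sim\text{Beta}(8,16)$. The ratio of their densities at $1/2$ is $\Gamma(8)\Gamma(16)/\Gamma(12)^2=91/22>3$, so the inequality fails for small $\varepsilon$.

## 3. NESTED SAMPLES

An *$n$-sample* from a law $\mu$ on $\mathbb R$ will mean a counting measure distributed as $\delta_{X_1}+\cdots+\delta_{X_n}$, where the $X_i$ are iid $\mu$. We say that it *can contain* an $m$-sample from $\nu$ if the two can be coupled so that the second counting measure is almost surely at most the first.

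### 3.1. A criterion.

If every point of the larger sample lies in a set $A$, then so does every point of the smaller. This turns out to be the only obstruction.

**LEMMA 1.** *Let $1\le m\le n$. An $n$-sample from $\mu$ can contain an $m$-sample from $\nu$ if and only if*

$$
\mu(A)^n\le\nu(A)^m\quad\text{for every Borel set }A. \tag{6}
$$

For $m=1$, this is essentially the feasibility condition for symmetric auctions of Border (1991). A condition of the same form governs the stochastic ordering of binomial laws (Klenke & Mattner 2010). The lemma serves here as a tool, and we claim no priority for it. We include a short proof based on the comparison of experiments of Blackwell (1953).

### 3.2. Gamma samples.

The variables $G_k$ in (3) cannot themselves be nested in $N$. Their sum has the same law for every $N$, whereas adding a term would strictly increase it. However, (3) is unaffected by a common change of scale, and this freedom is enough.

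**THEOREM 3.** *Let $\alpha,\rho>0$ and $1\le N<M$. An $M$-sample from* Gamma$(\alpha/M,1)$ *can contain an $N$-sample from* Gamma$(\alpha/N,\rho)$ *if and only if*

$$
\frac{b(\alpha/N)}{b(\alpha/M)}\le\rho\le\frac MN .
$$

Let $\psi$ be the digamma function. Since $0<\psi'(1+s)<1/s$,

$$
\lambda_0(\kappa):=\frac{b'(\kappa)}{b(\kappa)}
=\frac{\kappa\psi(1+\kappa)-\log\Gamma(1+\kappa)}{\kappa^2}
=\frac1{\kappa^2}\int_0^\kappa s\,\psi'(1+s)\,ds\ \in\ (0,1/\kappa). \tag{7}
$$

The interval in Theorem 3 is therefore nonempty and lies to the right of one.

Its endpoints behave very differently. Using the upper endpoint at every step gives rates proportional to $1/N$, and the resulting sum diverges. The lower endpoint gives the rates (4), and the sum converges.

The proof of Theorem 3 rests on the following comparison between a gamma score function and an exponential variable.

**LEMMA 2.** *Let $\kappa>0$, $G\sim$* Gamma$(\kappa,1)$ *and $\lambda_0(\kappa)\le\lambda\le1/\kappa$. Put*

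$$
Y=1-\kappa\{\log G-\psi(\kappa)+\lambda(\kappa-G)\}.
$$

*Then $\mathrm E(Y-y)_+\le e^{-y}$ for all $y\ge0$.*

*Remark.* For the one-parameter beta process no change of scale is needed. By (10) in the Appendix, exponential laws with means $N+1$ and $N$ satisfy (6) with $n=N+1$ and $m=N$. The argument for Theorem 1 then lists the arrival times $\Gamma_k$ so that the first $N$ form a sample from the exponential law with mean $N$, for every $N$. Apply the map $x\mapsto e^{-x/\alpha}$. The approximations with iid Beta$(\alpha/N,1)$ weights of Griffiths & Ghahramani (2011) become the partial sums of one rearrangement of the beta process $\sum_k e^{-\Gamma_k/\alpha}\delta_{Z_k}$.

## 4. ACCURACY OF THE TRUNCATIONS

In the construction of Theorem 1, convergence of the finite-dimensional priors is just convergence of a series. With probability one, $\mathcal P_N(g)\to\mathcal P(g)$ simultaneously for all measurable $g$ with $\mathcal P(|g|)<\infty$.

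For a fixed $g$, this finiteness holds almost surely if $\int\log(1+|g|)\,dH<\infty$ (Feigin & Tweedie 1989). We thus obtain a pathwise form of the convergence theorems of Ishwaran & Zarepour (2002) and Hjort & Ongaro (2005).

The next result measures the error in the distance $d(P,Q)=\sup_A|P(A)-Q(A)|$. For bounds in Wasserstein-type distances, see Catalano & Lavenant (2024).

**THEOREM 4.** *Let $H$ be nonatomic. In the construction of Theorem 1, $d(\mathcal P_N,\mathcal P)=1-T_N/T$ decreases to zero almost surely, and*

$$
\mathrm E\,d(\mathcal P_N,\mathcal P)\le \mathrm E\log\frac{T}{T_N}
=\gamma+\frac N\alpha\log\Gamma\Big(1+\frac\alpha N\Big)\le\frac{\pi^2\alpha}{12N}. \tag{8}
$$

*Under any coupling of $\mathcal D_N$ with a* DP$(\alpha H)$ *process $\mathcal D$,*

$$
\mathrm E\,d(\mathcal D_N,\mathcal D)\ge\frac{\alpha}{4\alpha+8N}. \tag{9}
$$

Since also $d\le1$, the expected error is at most $4+2\pi^2/3<11$ times the smallest possible one, for all $\alpha$ and $N$.

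For a single $N$, an upper bound of this order is elementary. Write $\mathcal D$ as a Dirichlet-weighted average of $N$ independent DP$(\alpha H/N)$ processes, and replace each by its first stick-breaking atom. The point of Theorem 4 is that requiring all the priors to be truncations of one sum costs only a constant factor.

## 5. FINITE-DIMENSIONAL STABLE PRIORS

The second example treated in Theorem 1 of Ishwaran & Zarepour (2002) is the normalized stable process, obtained from (1) by taking $L(x)=x^{-\sigma}$ with $0<\sigma<1$. Its finite-dimensional version is

$$
\mathcal S_N=\sum_{k=1}^N S_k\,\delta_{Z_k}\Big/\sum_{k=1}^N S_k,
$$

where the $S_k$ are iid with $\mathrm E\,e^{-sS_k}=\exp(-s^\sigma)$. It belongs to the class studied by Lijoi, Prünster & Rigon (2024). The choice $J_k=S_k$ does not represent these priors as truncations, because $\sum S_k$ diverges.

**THEOREM 5.** *Let $H$ be nonatomic and $0<\sigma<1$. There are positive random variables $J_k$ with almost surely finite sum such that $\mathcal P_N\stackrel{\mathcal D}{=}\mathcal S_N$ for all $N$ if and only if $\sigma\le1/2$.*

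*In that case one may take $J_k=(W_k\Gamma_k)^{-1/\sigma}$, where the $W_k$ are independent of the arrival times and are iid copies of*

$$
W=\frac{2\,G^{1/2}\,S_*^{-\sigma}}{\Gamma(1-\sigma)}.
$$

*Here $G\sim$* Gamma$(3/2,1)$ *is independent of $S_*$, and $\mathrm E\,e^{-sS_*}=\exp(-s^{2\sigma})$. Moreover, $\mathrm E(W^{-1})=1$, and $\mathcal P$ is the normalized stable process.*

Thus, for $\sigma\le1/2$, the desired sum is one of the alternate sums of Ishwaran & Zarepour (2002), in contrast with Theorem 2. This half of the theorem combines the conditional iid structure used by Lee, Miscouridou & Caron (2023) with the known fact that $S_1^{-\sigma}$ is then a scale mixture of uniform variables. See Simon (2012) for the shapes of such densities. For $\sigma>1/2$, no convergent sum of the form (2) will do.

The stable construction is explicit. The permutation in Theorem 1, on the other hand, is built from kernels supplied by Blackwell's theorem, and we do not give a closed-form sampler for it.

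## APPENDIX: PROOFS

*Proof of Theorem 1:* We use Theorem 3, which is proved independently below. Let $F_N=\text{Gamma}(\alpha/N,\beta_N)$. The ratio $\beta_N/\beta_{N+1}$ is the lower endpoint in Theorem 3 with $M=N+1$. After rescaling, an $(N+1)$-sample from $F_{N+1}$ can therefore contain an $N$-sample from $F_N$.

Fix such a coupling for each $N$, and take a regular conditional law of the larger sample given the smaller. These kernels define a Markov chain $\xi_1\le\xi_2\le\cdots$ in which $\xi_N$ is an $N$-sample from $F_N$. Set $\xi_0=0$ and define $J_N$ by $\xi_N-\xi_{N-1}=\delta_{J_N}$. This gives (i).

Let $\xi=\sum_k\delta_{J_k}$, the increasing limit of the $\xi_N$. The measure $NF_N$ has density

$$
\frac{\alpha\,\beta_N^{\alpha/N}}{\Gamma(1+\alpha/N)}\,x^{\alpha/N-1}e^{-\beta_Nx},
$$

which tends to $\alpha x^{-1}e^{-x}$ uniformly on compact subsets of $(0,\infty)$. In particular, $\xi$ is almost surely finite on such sets. For continuous $g\ge0$ with compact support in $(0,\infty)$,

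$$
\mathrm E\,e^{-\xi(g)}
=\lim_{N\to\infty}\Big\{1-\int(1-e^{-g})\,dF_N\Big\}^N
=\exp\Big[-\alpha\int_0^\infty\{1-e^{-g(x)}\}\,\frac{e^{-x}}x\,dx\Big].
$$

So $\xi$ is a Poisson process with intensity $\alpha x^{-1}e^{-x}$. The numbers $L(J_k)$ are then the distinct points of a unit rate Poisson process. Let $\Gamma_1<\Gamma_2<\cdots$ be their increasing arrangement, and let $\tau(k)$ be the rank of $L(J_k)$.

The sequence $(Z_{\tau^{-1}(k)})$ is iid $H$ and independent of $(\Gamma_k)$. Hence $\mathcal P$ has the law of (1). Finally, the $Z_k$ are exchangeable, so listing $J_1,\ldots,J_N$ in random order does not change the law of $\mathcal P_N$. The rate $\beta_N$ cancels on normalizing, which proves (ii). □

*Proof of Theorem 2:* Let $\Phi_t$ be the law of $h(tU,W_1)$, where $U$ is uniform on $(0,1)$ and independent of $W_1$. Given $\Gamma_{N+1}=t$, the variables $J_1,\ldots,J_N$ in random order are iid $\Phi_t$. Let $\Lambda_t$ be the law of the ratio of two independent draws from $\Phi_t$. Let $B_\kappa$ be the law of the ratio of two independent Gamma$(\kappa,1)$ variables.

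Suppose both identities hold. Because $H$ is nonatomic, each truncation determines its unordered weights. The weights $p_1,\ldots,p_4$ of $\mathcal P_4$, in random order, are thus Dirichlet$(\alpha/4,\ldots,\alpha/4)$. In particular, $p_1/p_2$ and $p_3/p_4$ are independent with law $B_{\alpha/4}$. For each Borel set $A$,

$$
\mathrm E\,\Lambda_{\Gamma_5}(A)=B_{\alpha/4}(A),\qquad
\mathrm E\,\{\Lambda_{\Gamma_5}(A)^2\}=B_{\alpha/4}(A)^2 .
$$

The variance vanishes, so $\Lambda_t(A)=B_{\alpha/4}(A)$ for almost every $t>0$. The identity at level two now gives

$$
B_{\alpha/2}(A)=\mathrm E\,\Lambda_{\Gamma_3}(A)=B_{\alpha/4}(A)
$$

for all $A$, which is false. □

*Proof of Lemma 1:* Necessity was noted in Section 3.1. For sufficiency we use the following theorem of Blackwell (1953); see also Torgersen (1991).

> Let $(\mu_0,\nu_0)$ and $(\mu,\nu)$ be pairs of laws on $\mathbb R$. Suppose that for each measurable $\phi:\mathbb R\to[0,1]$ there is a measurable $\phi_0:\mathbb R\to[0,1]$ with $\mu_0(\phi_0)\ge\mu(\phi)$ and $\nu_0(\phi_0)\le\nu(\phi)$. Then there is a Markov kernel $K$ with $\mu_0K=\mu$ and $\nu_0K=\nu$.

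Put $r=n/m\ge1$, and let $\mu_0$ and $\nu_0$ be exponential with rates $1$ and $r$. By (6) and Jensen's inequality,

$$
\nu(\phi)=\int_0^1\nu(\phi>t)\,dt\ge\int_0^1\mu(\phi>t)^r\,dt\ge\mu(\phi)^r .
$$

Let $\phi_0$ be the indicator of $(-\log\mu(\phi),\infty)$. Then $\mu_0(\phi_0)=\mu(\phi)$ and $\nu_0(\phi_0)=\mu(\phi)^r$, so the kernel $K$ exists.

Given nested samples from $\nu_0$ and $\mu_0$, move each point of the larger one independently according to $K$. The results are nested samples from $\nu$ and $\mu$. For given $m$ and $n$, it therefore suffices to treat the pair $(\mu_0,\nu_0)$.

We do this by induction on $m$, assuming the lemma for $m-1$, for all larger or equal sample sizes and all pairs of laws. Under the map $x\mapsto e^{-x}$, the law $\mu_0$ becomes uniform on $(0,1)$, while $\nu_0$ acquires the nondecreasing density $ru^{r-1}$. Hence

$$
\nu_0(A)\ge\int_0^{\mu_0(A)}ru^{r-1}\,du=\mu_0(A)^r\quad\text{for every Borel set }A. \tag{10}
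$$

If $m\ge2$, then $r\le(n-1)/(m-1)$, so (10) gives $\mu_0(A)^{n-1}\le\nu_0(A)^{m-1}$. By the induction hypothesis, an $(n-1)$-sample from $\mu_0$ can contain an $(m-1)$-sample from $\nu_0$. If $m=1$ this is trivial, since the smaller sample is empty.

Add a point at zero to both samples. Then translate both by one independent exponential variable of rate $n=mr$. This variable has the law of the minimum of $n$ draws from $\mu_0$, and also that of the minimum of $m$ draws from $\nu_0$. By lack of memory, the translated configurations are an $n$-sample from $\mu_0$ and an $m$-sample from $\nu_0$. They are still nested. □

*Proof of Lemma 2:* Since $\mathrm E(Y-y)_+$ is convex in $\lambda$, it suffices to consider $\lambda=\lambda_0=\lambda_0(\kappa)$ and $\lambda=1/\kappa$. Note that $\mathrm EY=1$. We count the crossings of the density $f$ of $Y$ with the exponential density, following the method of Karlin & Novikoff (1963).

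With $X=\lambda G$, we have

$$
Y=\kappa(X-\log X)+C,\qquad C=\kappa\log\lambda+\kappa\psi(1+\kappa)-\lambda\kappa^2 .
$$

Thus $f$ vanishes below $y_0=\kappa+C$. For $y>y_0$, put $w=(y-C)/\kappa$, and let $u<1<v$ be the two solutions of $z-\log z=w$. The density of $X$ is $\lambda^{-\kappa}z^{\kappa-1}e^{-z/\lambda}/\Gamma(\kappa)$, and $e^y=e^{C+\kappa z}z^{-\kappa}$ at either solution. A change of variables and (7) give

$$
R:=e^yf(y)=e^{\kappa^2(\lambda_0-\lambda)}\{\ell(u)+\ell(v)\},
\qquad \ell(z)=\frac{e^{-cz}}{|z-1|},\qquad c=\frac1\lambda-\kappa\ge0 .
$$

As $y\downarrow y_0$, $R$ tends to infinity. We claim that $dR/dw<0$ wherever $R=1$.

If $\lambda=1/\kappa$, then $c=0$. The claim is immediate, since $u$ decreases and $v$ increases with $w$.

If $\lambda=\lambda_0$, then $R=\ell(u)+\ell(v)$. Put $\eta=u\{c-(1-u)^{-1}\}$. Using $dz/dw=z/(z-1)$, we obtain

$$
\frac{1}{\ell(u)}\frac{dR}{dw}
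=\frac{\eta}{1-u}-\frac{\ell(v)}{\ell(u)}\,\frac v{v-1}\Big(c+\frac1{v-1}\Big)
<\frac{\eta}{1-u}-c\,\frac{\ell(v)}{\ell(u)}. \tag{11}
$$

This proves the claim when $\eta\le0$. Suppose that $\eta>0$, so that $c>(1-u)^{-1}$. At a point where $R=1$,

$$
\frac{\ell(v)}{\ell(u)}=\frac1{\ell(u)}-1\ge-\log\ell(u)=cu+\log(1-u)\ge\eta .
$$

The right-hand side of (11) is then at most $\eta\{(1-u)^{-1}-c\}<0$. The claim follows.

Consequently, there is $y_1\in(y_0,\infty]$ such that $f(y)>e^{-y}$ on $(y_0,y_1)$ and $f(y)<e^{-y}$ for $y>y_1$. Let $D(y)=f(y)-e^{-y}1\{y>0\}$. Then

$$
\int D(y)\,dy=\int yD(y)\,dy=0 .
$$

If $y_0\le0$ or $y_1=\infty$, then $D$ changes sign at most once. The two vanishing integrals would force $D=0$ almost everywhere, which is impossible because $f(y)\to\infty$ as $y\downarrow y_0$. Hence $0<y_0<y_1<\infty$, with $D\ge0$ on $(y_0,y_1)$ and $D\le0$ elsewhere.

Let $\varphi$ be a convex function of at most linear growth. Let $\varphi_0$ be the affine function that agrees with it at $y_0$ and $y_1$. Then $(\varphi-\varphi_0)D\le0$, so $\int\varphi D\le0$. Taking $\varphi(x)=(x-y)_+$ completes the proof. □

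*Proof of Theorem 3:* Let $\mu=\text{Gamma}(\alpha/M,1)$ and $\nu=\text{Gamma}(\alpha/N,\rho)$. By Lemma 1, we must decide when $\mu(A)^M\le\nu(A)^N$ for all $A$.

As $x\downarrow0$,

$$
\mu\{(0,x)\}^M\sim\{x/b(\alpha/M)\}^\alpha,\qquad
\nu\{(0,x)\}^N\sim\{\rho x/b(\alpha/N)\}^\alpha .
$$

This makes the lower bound on $\rho$ necessary. As $x\to\infty$, we have $M\log\mu\{(x,\infty)\}\sim-Mx$ and $N\log\nu\{(x,\infty)\}\sim-N\rho x$. This makes the upper bound necessary.

Conversely, suppose both bounds hold. Choose $t\in[0,1]$ and $C>0$ such that

$$
\beta(\kappa)=C\,b(\kappa)^{1-t}\kappa^t
$$

satisfies $\beta(\alpha/M)=1$ and $\beta(\alpha/N)=\rho$. Then $\lambda=\beta'(\kappa)/\beta(\kappa)$ lies in $[\lambda_0(\kappa),1/\kappa]$. Let $q_\kappa$ be the Gamma$\{\kappa,\beta(\kappa)\}$ density. Its score is

$$
\frac{\partial}{\partial\kappa}\log q_\kappa(x)=\log\{\beta(\kappa)x\}-\psi(\kappa)+\lambda\{\kappa-\beta(\kappa)x\}.
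$$

If $X$ has density $q_\kappa$, the score at $X$ is $(1-Y)/\kappa$, where $Y$ is as in Lemma 2 with $G=\beta(\kappa)X$.

Let $A\subset(0,\infty)$ have positive Lebesgue measure, the other case being trivial, and put $a=a(\kappa)=\int_Aq_\kappa$. Lemma 2 with $y=-\log a$ gives

$$
\mathrm E(Y;\,X\in A)\le ya+\mathrm E(Y-y)_+\le a-a\log a .
$$

The $q_\kappa$ form a smooth curve in a regular exponential family, so we may differentiate under the integral sign. Thus

$$
\kappa a'(\kappa)=a-\mathrm E(Y;\,X\in A)\ge a\log a .
$$

This says that $\kappa^{-1}\log a(\kappa)$ is nondecreasing. Comparing $\kappa=\alpha/M$ with $\kappa=\alpha/N$ yields $\mu(A)^M\le\nu(A)^N$. □

*Proof of Theorem 4:* The $Z_k$ are almost surely distinct. Hence $\mathcal P_N$ is $\mathcal P$ conditioned on a set of mass $T_N/T$, and

$$
d(\mathcal P_N,\mathcal P)=1-T_N/T\le\log(T/T_N).
$$

Since $T\sim\text{Gamma}(\alpha,1)$ and $T_N\sim\text{Gamma}(\alpha,\beta_N)$, we have $\mathrm E\log(T/T_N)=\log\beta_N$. Also $\psi'(1+s)\le\pi^2/6$ for $s\ge0$, so $\log\Gamma(1+\kappa)\le-\gamma\kappa+\pi^2\kappa^2/12$. This proves (8).

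For (9), let $K_n(P)$ be the expected number of distinct values among $n$ iid draws from $P$. Changing one draw changes that number by at most one. Coupling the draws one at a time gives

$$
|K_n(P)-K_n(Q)|\le n\,d(P,Q). \tag{12}
$$

Put $\kappa=\alpha/N$, $e_i=\mathrm EK_i(\mathcal D)$, $d_i=\mathrm EK_i(\mathcal D_N)$ and $\Delta_i=e_i-d_i$. Suppose $i$ observations have produced $j$ distinct values. The next one is new with probability $\alpha/(\alpha+i)$ under $\mathcal D$, and with probability $(\alpha-\kappa j)/(\alpha+i)$ under $\mathcal D_N$ (Ishwaran & Zarepour 2002, Sections 3.3 and 4.2). Therefore

$$
\Delta_1=0,\qquad \Delta_{i+1}-\Delta_i=\frac{\kappa d_i}{\alpha+i}\ge0 .
$$

Let $m=\lceil\alpha\rceil$. For $1\le i\le m$, we have $\alpha+i\le2m$ and $e_i=\sum_{j=0}^{i-1}\alpha/(\alpha+j)\ge i/2$. It follows that

$$
\Delta_{m+1}\ge\frac\kappa{2m}\sum_{i=1}^md_i
\ge\frac\kappa{2m}\sum_{i=1}^m\Big(\frac i2-\Delta_{m+1}\Big)
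=\frac{\kappa(m+1)}8-\frac\kappa2\,\Delta_{m+1}.
$$

Hence $\Delta_{m+1}/(m+1)\ge\kappa/(8+4\kappa)$. Taking expectations in (12) with $n=m+1$ gives (9). □

*Proof of Theorem 5:* Suppose first that $\sigma\le1/2$. Let $U$ be uniform on $(0,1)$ and independent of $(G,S_*)$. Then $U^2G\sim\text{Gamma}(1/2,1)$, so $V=1/(4U^2G)$ has Laplace transform $\exp(-s^{1/2})$. Conditioning on $V$ shows that $V^{1/(2\sigma)}S_*$ has Laplace transform $\exp(-s^\sigma)$. In other words,

$$
\{\Gamma(1-\sigma)\,UW\}^{-1/\sigma}\stackrel{\mathcal D}{=}S_1 .
$$

The ratios $\Gamma_k/\Gamma_{N+1}$, $k\le N$, are the order statistics of $N$ iid uniform variables. Up to a common random factor, $J_1,\ldots,J_N$ in random order are therefore iid copies of $S_1$. Thus $\mathcal P_N\stackrel{\mathcal D}{=}\mathcal S_N$.

The standard formulas $\mathrm E(G^{-1/2})=2/\sqrt\pi$ and $\mathrm E(S_*^\sigma)=\sqrt\pi/\Gamma(1-\sigma)$ give $\mathrm E(W^{-1})=1$. By the mapping theorem, the points $W_k\Gamma_k$ form a unit rate Poisson process. So $\sum J_k<\infty$, and $\mathcal P$ is the normalized stable process.

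Now let $\sigma>1/2$, and suppose that suitable $J_k$ exist. We use the fact that $(S_2/S_1)^\sigma$ has density

$$
q(y)=\frac{c_\sigma}{1+2y\cos(\pi\sigma)+y^2},\quad y>0,
\qquad c_\sigma=\frac{\sin(\pi\sigma)}{\pi\sigma};
$$

see Lamperti (1958) and James (2010). For $N\ge2$ and $k\le N$, put

$$
t_{N,k}=\Big(\frac{T_N-J_k}{J_k}\Big)^\sigma,\qquad t_k=\Big(\frac{T-J_k}{J_k}\Big)^\sigma .
$$

Because $H$ is nonatomic, the unordered weights of $\mathcal P_N$ have the same law as those of $\mathcal S_N$. By stability, $t_{N,k}/(N-1)$ has density $q$ when $k$ is chosen uniformly from $\{1,\ldots,N\}$.

For each $k$, $t_{N,k}$ increases to $t_k$. For a bounded open interval $I\subset(0,\infty)$ of length $|I|$, Fatou's lemma gives

$$
\mathrm E\,\#\{k:t_k\in I\}\le\lim_{N\to\infty}\frac N{N-1}\int_Iq\Big(\frac t{N-1}\Big)dt=c_\sigma|I|. \tag{13}
$$

Since $\cos(\pi\sigma)<0$, we have $q>c_\sigma$ on an interval to the right of zero. Choose $0<u<v$ and $\varepsilon>0$ with

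$$
\int_u^vq(y)\,dy>c_\sigma\{(1+\varepsilon)v-u\}. \tag{14}
$$

Let $A_N$ be the event that $t_k\le(1+\varepsilon)t_{N,k}$ for all $k\le N$. Then $\Pr(A_N)\to1$, because

$$
1\le\frac{t_k}{t_{N,k}}\le\Big\{1+\frac{T-T_N}{\min(J_1,J_2)}\Big\}^\sigma .
$$

On $A_N$, if $t_{N,k}/(N-1)$ lies in $(u,v)$, then $t_k/(N-1)$ lies in $(u,(1+\varepsilon)v)$. Counting such $k$ and using (13), we find

$$
N\int_u^vq(y)\,dy\le c_\sigma(N-1)\{(1+\varepsilon)v-u\}+N\Pr(A_N^c).
$$

Dividing by $N$ and letting $N\to\infty$ contradicts (14). □
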